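# Doubly exponential conditioning of kernel recovery from the covariation of stable moving average random fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symmetric step kernel of an α-stable moving average on $\mathbb R^d$, with $n$ cells per axis, is determined up to sign by the covariation function. We ask how accurately that function has to be known. For $1<\alpha<2$, the inverse map is Lipschitz continuous on normalized kernels, but the logarithm of its best constant is $(\alpha-1)^{-n/2}$ up to a factor polynomial in $n$, in every dimension. For $\alpha=2$ it is $O(n)$. For $d=1$ and $\alpha<2$, the number of digits needed in the worst case to reach a fixed small error has exact order $(\alpha-1)^{-n/2}$. Among symmetric lattice step kernels with decay $\exp(-\gamma\lambda^{|x|_\infty})$ for some $\gamma>0$, the covariation determines the kernel up to sign if and only if $\lambda>1/(\alpha-1)$.

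*Keywords:* Random field, moving average, covariation, condition number, identifiability

*2020 MSC:* 60G52, 60G60, 62M40, 65J22

## 1. Introduction

Fix $1<\alpha\le2$, put $p=\alpha-1$, and consider the random field

$$X(t)=\int_{\mathbb R^d}f(t-x)\,Z(dx),\qquad t\in\mathbb R^d,$$

where $Z$ is an α-stable random measure with Lebesgue control measure and $f\in L^\alpha(\mathbb R^d)$ is symmetric. With $x^{\langle p\rangle}=|x|^p\operatorname{sign}x$, the covariation function of $X$ is

$$\kappa_f=f*f^{\langle p\rangle},$$

see Samorodnitsky and Taqqu (1994, Sections 2.7 and 3.5). Karcher and Spodarev (preprint), cited below as KS, recover a step kernel from $\kappa_f$ by a recursion that starts in a corner of the support. With a cut-off for small values, this yields a consistent estimator for each fixed kernel. Kampf et al. (2018) point out that errors propagate through the recursion, and estimate kernels of positive type from the periodogram instead. We are not aware of an earlier stability estimate for $f\mapsto\kappa_f$ with $\alpha<2$. Here we determine how much of the error amplification is unavoidable, whatever algorithm is applied to $\kappa_f$.

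Let $m=(n-1)/2$ and $I_n=\{-m,-m+1,\dots,m\}$. Let $\mathcal S_n$ be the set of kernels that take a value $f_j=f_{-j}$ on the unit cube centred at $j\in I_n^d$ and vanish elsewhere. Write $\|\cdot\|$ for the supremum norm and $\rho(f,g)=\min(\|f-g\|,\|f+g\|)$. The *condition number* $\Lambda_n$ is the least constant such that

$$\max(\|f\|,\|g\|)^p\,\rho(f,g)\le\Lambda_n\|\kappa_f-\kappa_g\|,\qquad f,g\in\mathcal S_n. \tag{1}$$

If $\alpha=2$, then $\kappa_f-\kappa_g=(f-g)*(f+g)$. Gelfond's inequality states that $\|u\|\|v\|\le e^{C(d)n}\|u*v\|$ for arrays $u,v$ on $I_n^d$, see Bombieri and Gubler (2006, Section 1.6). Hence $\log\Lambda_n=O(n)$. For $\alpha<2$ this factorization is lost, and we prove that

$$\log\log\Lambda_n=\frac n2\log\frac1{\alpha-1}+O(\log n).$$

The leading term is the same in all dimensions, although there are about $n^d/2$ unknowns. For $d=1$ we also find the exact order of the precision needed to reach a fixed error. Finally, we identify the decay at which uniqueness fails for step kernels with unbounded support.

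The proofs use three known ideas. Dominant monomials are familiar from Newton polygons and amoebas, see Purbhoo (2008). Pairing a monotone nonlinearity with a multiplier of positive real part is the passivity argument of control theory, see Zames (1966). Our extremal kernels are built from a discrete breather; James and Starosvetsky (2013) construct such sequences for a closely related recurrence.

## 2. Stability of the recovery of the kernel function

From now on $1<\alpha<2$. Positive constants $c,C$ depend only on $\alpha$ and $d$ unless stated otherwise. We identify a step kernel with its array of values. The function $\kappa_f$ is the multilinear interpolation of the discrete convolution $f*f^{\langle p\rangle}$ on $\mathbb Z^d$, so both have the same supremum norm, and the same holds for differences.

For two arrays $f,g$ put $F=f^{\langle p\rangle}$, $G=g^{\langle p\rangle}$ and

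$$u=f-g,\quad v=f+g,\quad U=F-G,\quad V=F+G,\quad M=\max(|f|,|g|),\quad\Delta=\kappa_f-\kappa_g.$$

Then $u*V+U*v=2\Delta$, and entrywise

$$uU\ge0,\quad vV\ge0,\quad|U|\le2|u|^p,\quad|u|+|v|=2M,\quad|U|+|V|=2M^p. \tag{2}$$

Moreover, $\Delta=u*F+g*U$ gives

$$\|\Delta\|\le\|u\|\sum_j|f_j|^p+2\|u\|^p\sum_j|g_j|. \tag{3}$$

For $\xi\in\mathbb R^d$ let $\|a\|_\xi=\sum_j|a_j|e^{j\cdot\xi}$. This norm is submultiplicative under convolution, and $\|a\|_\xi\ge\|a\|$ if $a$ is symmetric.

### 2.1. Pivot weights

Fix $r\ge1$ with $\sum_{j\in\mathbb Z^d\setminus\{0\}}e^{-r|j|_1}\le1/4$. We call $\xi$ a *pivot weight* with *pivot* $k$ for a non-zero array $M\ge0$ if

$$M_j^\sigma e^{j\cdot\xi}\le M_k^\sigma e^{k\cdot\xi}\,e^{-r|j-k|_1}\qquad\text{for all }j\text{ and }\sigma\in\{1,p\}.$$

With $L=-\log M$, this reads

$$\sigma(L_j-L_k)-(j-k)\cdot\xi\ge r|j-k|_1,\qquad j\in\operatorname{supp}M,\ \sigma\in\{1,p\}. \tag{4}$$

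The pivot plays the role of the corner entry in the recursion of KS, but it may lie anywhere in the support.

**Lemma 1.** *Let $f,g\in\mathcal S_n$, and let $\xi$ be a pivot weight for $M$ with pivot $k$. Replace $g$ by $-g$ if necessary, so that $f_kg_k\ge0$. Then*

$$\|u\|_\xi\,\|M^p\|_\xi\le30\,n^{d/2}\,\|\Delta\|_\xi .$$

*Proof.* Put $\hat a(\theta)=\sum_ja_je^{j\cdot(\xi+\mathrm i\theta)}$, and give $[0,2\pi]^d$ the normalized Lebesgue measure. We have $|v_k|\ge M_k$, $|V_k|\ge M_k^p$, $|v|\le2M$ and $|V|\le2M^p$. Therefore

$$\hat v=v_ke^{k\cdot(\xi+\mathrm i\theta)}(1+z_1),\qquad\hat V=V_ke^{k\cdot(\xi+\mathrm i\theta)}(1+z_2),\qquad|z_1|,|z_2|\le\tfrac12 .$$

The quotient $(1+z_2)/(1+z_1)$ has modulus at least $1/3$ and argument in $[-\pi/3,\pi/3]$. Hence $\operatorname{Re}(\hat V/\hat v)\ge|V_k|/(6|v_k|)$.

Multiply the identity $(\hat V/\hat v)\hat u+\hat U=2\hat\Delta/\hat v$ by $\overline{\hat u}$, integrate, and take real parts. The second term contributes $\sum_jU_ju_je^{2j\cdot\xi}\ge0$. The Cauchy–Schwarz inequality then yields

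$$|V_k|e^{k\cdot\xi}\,\|\hat u\|_{L^2}\le24\,\|\hat\Delta\|_{L^2}. \tag{5}$$

It remains to use $\|M^p\|_\xi\le\frac54|V_k|e^{k\cdot\xi}$, $\|u\|_\xi\le n^{d/2}\|\hat u\|_{L^2}$ and $\|\hat\Delta\|_{L^2}\le\|\Delta\|_\xi$. □

**Lemma 2.** *Let $M\ge0$ be a non-zero array on a translate of $\mathbb Z^d$ whose support has $\ell^\infty$-diameter at most $N\in\mathbb N_0$. Then $M$ has a pivot weight with $|\xi|_\infty\le C(N+2)^{3d-3}p^{-N/2}$.*

*Proof.* We use induction on the dimension, keeping $r$ fixed. After translating and scaling, we may assume $L_0=\min L=0$.

*Step 1: $d=1$.* Let $k(t)$ be the largest maximizer of $jt-L_j$. It is non-decreasing in $t$. Define

$$s_0=0,\qquad s_{i+1}=(s_i+2r)/p,$$

so that $s_i\le Cp^{-i}$, and $s_i\ge p^{-i}$ for $i\ge1$.

Suppose $k(s_i)=k(s_{i+1})=k$. Then $k$ is a maximizer on all of $[s_i,s_{i+1}]$. For $\xi=s_i+r$, this interval contains the four points $(\xi\pm r)/\sigma$, which gives (4). Likewise, $-s_i-r$ is a pivot weight if $k(-s_i)=k(-s_{i+1})$. If neither equality holds, then $k(s)-k(-s)$ grows by at least 2 from $s_i$ to $s_{i+1}$. This difference never exceeds $N$, so one of the equalities holds for some $i\le N/2$.

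*Step 2: passing to a slice.* Let $d\ge2$, $\nu=N+2$ and $q=(1+1/\nu)/p$. For a signed coordinate vector $\omega$ and $t>0$, let $k_\omega(t)$ be the largest value of $j\cdot\omega$ among the maximizers of $t\,j\cdot\omega-L_j$. It is non-decreasing in $t$, and

$$t\,k_\omega(t)\ge\max_j(t\,j\cdot\omega-L_j)\ge0,\qquad W_\omega(t):=k_\omega(t)+k_{-\omega}(t)\le N. \tag{6}$$

Call $t\in\{1,q,q^2,\dots\}$ a *stall* if $k_\omega(t)=k_\omega(qt)$ for some $\omega$. We claim the following. If $t$ is a stall and no pivot weight has $|\xi|_\infty\le2t$, then there are an integer $0\le N'\le N$ and a direction $\omega'$ with

$$t\le C\nu^{3d-4}p^{-N'/2}\qquad\text{and}\qquad W_{\omega'}(s)\ge N'\ \text{ for all }s\ge\nu t. \tag{7}$$

By symmetry, let $\omega=(1,0,\dots,0)$. Put $a=k_\omega(t)$ and $\ell=\min\{L_j:j_1=a\}$. Then $\ell\le ta\le Nt$, and $L_j-\ell\ge s(j_1-a)$ for all $j$ and all $s\in[t,qt]$. Put $\mu=t/(2\nu)$ and $\xi_1=t+\mu$. Since $(\xi_1\pm\mu)/\sigma\in[t,qt]$, we get

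$$\sigma(L_j-\ell)-(j_1-a)\xi_1\ge\mu|j_1-a|. \tag{8}$$

Let $S=\{j:j_1=a,\ L_j\le\ell+t\}$, and let $N'$ be its $\ell^\infty$-diameter. View $M\mathbf 1_S$ as an array in dimension $d-1$. By induction it has a pivot weight $\xi'$, with pivot $k\in S$, such that

$$E:=d\nu(|\xi'|_\infty+r)\le C\nu^{3d-5}p^{-N'/2}.$$

For $j\in\operatorname{supp}M$ we have $|(j-k)\cdot(0,\xi')|+r|j-k|_1\le E$. In particular, (4) for $M\mathbf 1_S$, applied at an index with $L_j=\ell$, gives $L_k\le\ell+E$.

Suppose that $2E\le p\mu$. For $j\in\operatorname{supp}M\setminus S$, the left side of (8) is then at least $2E$. This follows from (8) if $j_1\ne a$, and from $L_j-\ell>t$ if $j_1=a$. Hence $\xi=(\xi_1,\xi')$ satisfies (4) outside $S$. It also does so on $S$, and $|\xi|_\infty\le2t$. This was excluded, so $t<4\nu E/p$, which is the first part of (7).

Every $j\in S$ has $L_j<\nu t$. For $s\ge\nu t$ and any direction $\omega'$, (6) therefore gives $k_{\omega'}(s)>j\cdot\omega'-1$, that is, $k_{\omega'}(s)\ge j\cdot\omega'$. Choosing a direction in which $S$ has width $N'$ proves the second part of (7).

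*Step 3: counting.* Suppose that $T\ge1$ and no pivot weight has $|\xi|_\infty\le2T$. Let $t$ be the last stall not exceeding $T$. If there is none, put $t=1$ and $N'=0$. In both cases (7) holds.

Let $q^{i_0}$ be the first power of $q$ that is at least $\nu t$. None of the powers of $q$ in $[q^{i_0},T]$ is a stall, so $W_{\omega'}$ grows by at least 2 from each of them to the next power. By (6) and (7), there are at most $(N-N')/2$ such powers. Since $(1+1/\nu)^{N/2}\le e^{1/2}$,

$$T\le q^{\,i_0+(N-N')/2}\le C\nu t\,p^{-(N-N')/2}\le C\nu^{3d-3}p^{-N/2}.$$

A larger $T$ thus yields the required pivot weight. □

### 2.2. Kernels with the same covariation function

**Lemma 3.** *There is a positive even sequence $(w_j)_{j\in\mathbb Z}$ with $w_0>w_1\ge w_2\ge\dots$ such that*

$$w_{j-1}+w_{j+1}=2w_j^p\qquad\text{and}\qquad w_j\le C\exp(-cp^{-|j|}).$$

*Proof.* For $s>0$, let $w(s)$ be the even solution of $w_{j-1}+w_{j+1}=2w_j^{\langle p\rangle}$ with $w_0=s$ and $w_1=s^p$. Each $w_j$ is continuous in $s$. Let $A$ be the set of $s$ for which $w_0>w_1>\dots>w_J$ and $w_J<0$ for some $J$. This is an open subset of $(1,\infty)$. It contains all large $s$, because $w_2=2s^{p^2}-s$.

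As $s\downarrow1$, we have $w_j(s)=1+(s-1)\cos j\theta+o(s-1)$ for each $j$, where $\cos\theta=p$. So for $s$ close to 1, the sequence increases at some step before it can become negative. Thus $s_*=\inf A>1$, and $s_*\notin A$. Put $w=w(s_*)$, and take points of $A$ converging to $s_*$, with corresponding indices $J$.

Suppose some value of $J$ occurs infinitely often. Then $w$ has a first index $i\ge1$ with $w_i\le0$, and $w_0\ge\dots\ge w_i$. Either $w_i<0$, or $w_i=0$ and $w_{i+1}=-w_{i-1}<0$. An equality $w_j=w_{j+1}$ with $0\le j<i-1$ would make $w$ symmetric about both $0$ and $j+\frac12$, hence periodic and positive. So all these inequalities are strict and $s_*\in A$, a contradiction.

Therefore $J\to\infty$, and $w$ is non-negative and non-increasing for $j\ge0$. It is positive, since a first zero would be followed by a negative value. Its limit is 0 or 1. If the limit were 1, the second differences $2(w_j^p-w_j)$ would be non-positive, and $w_1<w_0$ would force $w_j\to-\infty$. Hence $w_j\to0$. The decay estimate now follows by iterating $w_j\le w_{j-1}^{1/p}$, $j\ge1$. □

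Let $a$ and $b$ be the restrictions of $w$ to the even and to the odd integers, extended by zero. With $\beta=\frac12\mathbf 1_{\{-1,1\}}$, the recurrence says that $a^{\langle p\rangle}=\beta*b$ and $b^{\langle p\rangle}=\beta*a$. Consequently

$$\kappa_a=a*\beta*b=\kappa_b. \tag{9}$$

For $\delta>0$, define

$$\eta_n(\delta)=\inf\{\|\kappa_f-\kappa_g\|:\ f,g\in\mathcal S_n,\ \max(\|f\|,\|g\|)=1,\ \rho(f,g)\ge\delta\}.$$

This is the precision needed to separate normalized kernels at distance $\delta$.

**Lemma 4.** *With $\delta_0=1-w_1/w_0>0$, we have $\eta_n(\delta_0)\le C\exp(-cp^{-n/2})$ for all $n$. The bound is achieved by non-negative kernels. For even $n$ they are also non-increasing in each $|x_i|$.*

*Proof.* Let $d=1$. For odd $n$, take the pair $a/w_0$, $b/w_0$. For even $n$, convolve both arrays with $\tau=\mathbf 1_{\{-1/2,1/2\}}$. This repeats every non-zero entry twice, so it commutes with the power $\langle p\rangle$, preserves (9), and gives unimodal arrays.

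Now restrict the pair to $I_n$. The larger norm is 1 and the distance is at least $\delta_0$. Only entries $w_j/w_0$ with $|j|\ge n/2$ have been removed. By (3) and Lemma 3, each covariation function changes by at most $C\exp(-cp^{-n/2})$.

For $d\ge2$, take the tensor product with $\mathbf 1_{\{0\}}$ (odd $n$) or $\tau$ (even $n$) in each further coordinate. The covariation of a tensor product is the tensor product of the covariations. □

### 2.3. Growth of the condition number

**Theorem 1.** *Let $1<\alpha<2$ and $d\ge1$. Then*

$$c\,(\alpha-1)^{-n/2}\le\log\Lambda_n\le C\,n^{3d-2}(\alpha-1)^{-n/2},$$

*where the upper bound holds for all $n$ and the lower bound for all sufficiently large $n$.*

*Proof.* The lower bound follows from $\Lambda_n\ge\delta_0/\eta_n(\delta_0)$ and Lemma 4.

For the upper bound, assume $\|M\|=1$ by homogeneity, and let $\xi$ be a pivot weight. By symmetry, $\|u\|_\xi\ge\rho(f,g)$ and $\|M^p\|_\xi\ge1$. As $\Delta$ is supported in $\{1-n,\dots,n-1\}^d$, Lemma 1 gives

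$$\rho(f,g)\le30\,n^{d/2}(2n)^d\,e^{dn|\xi|_\infty}\|\Delta\|. \tag{10}$$

Now apply Lemma 2 with $N=n-1$. □

For $d=1$ and a fixed error level, the polynomial factor can be removed.

**Theorem 2.** *Let $1<\alpha<2$, $d=1$ and $0<\delta\le\delta_0$. There are constants $c,C>0$, depending only on $\alpha$ and $\delta$, such that for all sufficiently large $n$*

$$c\,(\alpha-1)^{-n/2}\le\log\frac1{\eta_n(\delta)}\le C\,(\alpha-1)^{-n/2}.$$

*Proof.* The lower bound is Lemma 4. For the upper bound, let $\|M\|=1$ and $\rho(f,g)\ge\delta$, and put $Y=p^{-m}$. We must show that $\|\Delta\|\ge e^{-CY}$. The idea is that, at a suitable weight $t$, both factors on the left in Lemma 1 are close to $e^{mt}$. This cancels the factor $e^{2mt}$ lost in (10).

*Step 1: the array $M$.* Let $k(t)$ and $s_i$ be as in Step 1 of Lemma 2, but without translating the indices. By symmetry $k(0)\ge0$, and

$$H(t):=\log\max_jM_je^{jt}=\int_0^tk(s)\,ds,\qquad t\ge0.$$

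Let $i_*$ be the least index with $k(s_{i_*})=k(s_{i_*+1})$. Then $k(s_i)\ge i$ for $i\le i_*$, so $i_*\le m$. The number $T=s_{i_*}+r\le Cp^{-i_*}$ is a pivot weight. Choose the sign of $g$ as in Lemma 1.

Put $K=m-i_*+1\ge1$. Since $k(s_i)$ increases strictly up to $i=i_*$ and never exceeds $m$, we have $k(s_i)\le K+i$ for all $i$. Hence

$$k(t)\le K+C\log(2+t),\qquad t\ge0. \tag{11}$$

Furthermore,

$$mT-H(T)\le\sum_{i\le i_*}(m-i)s_{i+1}\le C\sum_{0\le i\le m}(m-i)p^{-i}\le CY.$$

The function $mt-H(t)$ is concave, non-decreasing, and zero at $t=0$. Therefore

$$\|M^p\|_t\ge\|M\|_t\ge e^{mt-CY},\qquad0\le t\le T/p. \tag{12}$$

*Step 2: weights at which one entry of $u$ dominates.* The function $\psi(t)=\log\max_j|u_j|e^{jt}$ is even, convex and piecewise linear, with slopes in $I_n$. For $t\ge0$ it satisfies $\log\delta\le\psi(t)\le\log2+tk(t)$. For $t\ge1$, its right derivative is thus at most

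$$\frac{\psi(2t)-\psi(t)}t\le\log(2/\delta)+2k(2t).$$

By (11), $\psi$ has at most $C(K+\log(2+t))$ break points in $[0,t]$.

Let $R=C_1K$ with a constant $C_1>r/p$. Consider those $t_0\in[R,2R]$ for which some $t_i:=p^{-i}t_0$, $i\ge0$, lies within distance $r/p$ of a break point. They form a set of measure at most

$$C\sum_{i\ge0}p^i\bigl(K+\log(2+3Rp^{-i})\bigr)\le C(K+\log R).$$

This is less than $R$ if $C_1$ is large enough. Fix such a $C_1$, and fix $t_0\in[R,2R]$ outside this set. For every $i$ there is then an index $k_i$ with

$$|u_j|e^{jt_i}\le e^{\psi(t_i)}e^{-(r/p)|j-k_i|}\quad\text{for all }j,$$

with equality at $j=k_i$. By the choice of $r$ and by (2),

$$\|u*V\|_{t_i}\ge\tfrac34e^{\psi(t_i)}\|V\|_{t_i}\ge\tfrac12\|u\|_{t_i}\|V\|_{t_i},\qquad\|U\|_{t_i}\le2\sum_j\bigl(|u_j|e^{jt_{i+1}}\bigr)^p\le\tfrac52\|u\|_{t_{i+1}}^p. \tag{13}$$

If $t_0\ge T$, then $T\le Cn$, and (10) already gives $\|\Delta\|\ge e^{-Cn^2}\ge e^{-CY}$. We may therefore assume $t_0<T$.

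*Step 3: the array $u$ stays close to $M$.* With all norms taken at weight $t_i$, (2) and (13) give

$$\|u\|_{t_i}\|M^p\|_{t_i}\le\tfrac12\|u\|_{t_i}\|U\|_{t_i}+\|U\|_{t_i}\|v\|_{t_i}+2\|\Delta\|_{t_i}\le2\|M\|_{t_i}\|U\|_{t_i}+2\|\Delta\|_{t_i}.$$

Put $\Gamma_i=\|M\|_{t_i}/\|u\|_{t_i}$. Then either

$$\|u\|_{t_i}\|M^p\|_{t_i}\le4\|\Delta\|_{t_i}, \tag{14}$$

or $\|M^p\|_{t_i}\le4\Gamma_i\|U\|_{t_i}$. In the latter case, (13) and $\|M\|_{t_{i+1}}^p\le\|M^p\|_{t_i}$ imply

$$\Gamma_{i+1}^p\le10\,\Gamma_i. \tag{15}$$

To start this recursion, note that $\|u\|_{t_0}\ge\delta$ and $\|M\|_{t_0}\le2\sum_{j\ge0}M_je^{jt_0}\le4e^{H(t_0+1)}$. By (11), $\log\Gamma_0\le CKt_0$.

Let $i$ be the first index for which (14) holds or $t_i\ge T$. Then $t_i\le T/p$, and iterating (15) gives

$$\log\Gamma_i\le p^{-i}\Bigl(\log\Gamma_0+\frac{\log10}{1-p}\Bigr)\le CKt_i\le CKp^{K-1}Y\le CY.$$

With (12), this yields $\|u\|_t\ge e^{mt-CY}$ at $t=t_i$. The same bound holds for $0\le t\le t_i$, because $e^{-mt}\|u\|_t$ is non-increasing.

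Take $t=t_i$ if (14) holds, and $t=T$ otherwise. By (14) or by Lemma 1, respectively,

$$e^{2mt-CY}\le\|u\|_t\|M^p\|_t\le30\sqrt n\,\|\Delta\|_t\le60\,n^{3/2}e^{2mt}\|\Delta\|.$$

Hence $\|\Delta\|\ge e^{-CY}$. □

### 2.4. Kernels with unbounded support

For $\lambda>1$ and $\gamma>0$, let $\mathcal D_{\lambda,\gamma}$ consist of the symmetric kernels that are constant on the unit cubes centred at $j\in\mathbb Z^d$ and satisfy $|f_j|=O(\exp(-\gamma\lambda^{|j|_\infty}))$. Put $\mathcal D_\lambda=\bigcup_{\gamma>0}\mathcal D_{\lambda,\gamma}$. A class is *identifiable* if $\kappa_f=\kappa_g$ implies $f=\pm g$ within it. In the Gaussian case, all these classes are identifiable, since the Fourier transforms are analytic.

**Theorem 3.** *Let $1<\alpha<2$.*

*(a) For every $d\ge1$, the class $\mathcal D_\lambda$ is identifiable if and only if $\lambda>1/(\alpha-1)$.*

*(b) For $d=1$ and $\lambda=1/(\alpha-1)$, the class $\mathcal D_{\lambda,\gamma}$ is identifiable for all sufficiently large $\gamma$, and not identifiable for all sufficiently small $\gamma$.*

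*Proof.* Both negative statements follow from (9) and Lemma 3, after taking tensor products with $\mathbf 1_{\{0\}}$.

(a) Let $\lambda>1/p$, and let $f,g\in\mathcal D_{\lambda,\gamma}$ have the same covariation function. Restrict both to $I_n^d$ with $n=2m+1$. By (3), the covariation functions of the restrictions differ by $O(\exp(-p\gamma\lambda^m))$. By Theorem 1, the right side of (1) tends to zero as $m\to\infty$. Thus $f=\pm g$.

(b) Let $f,g\in\mathcal D_{1/p,\gamma}$ have the same covariation function and not both vanish. Scale them so that $\|M\|=1$, and define $k$ and $H$ as in the proof of Theorem 2. Suppose that $k(s_i)<k(s_{i+1})$ for all $i$. Then $k(s_i)\ge i$, so $H(t)\ge t\log_{1/p}t-Ct$ for large $t$. On the other hand,

$$H(t)\le O(1)+\sup_{x\in\mathbb R}\,(xt-\gamma p^{-x})\le O(1)+t\log_{1/p}(t/\gamma)+Ct.$$

In both estimates $C$ depends only on $\alpha$, so they are incompatible if $\gamma$ is large. Hence $M$ has a pivot weight. The proof of (5) applies unchanged, since all series converge absolutely. As $\Delta=0$, it gives $u=0$ for the appropriate sign of $g$. □

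## 3. Practical issues and open problems

Theorem 1 shows that no cut-off parameter is needed. Suppose that an estimate $\hat\kappa$ is within $\epsilon$ of $\kappa_f$ at all lags in $\{1-n,\dots,n-1\}^d$, where $0\ne f\in\mathcal S_n$. Let $\tilde f$ minimize the largest deviation $|\hat\kappa(h)-\kappa_g(h)|$ at these lags over $g\in\mathcal S_n$. A minimizer exists because $\kappa_g(0)=\sum_j|g_j|^\alpha$. Since $\|\kappa_{\tilde f}-\kappa_f\|\le2\epsilon$, (1) gives

$$\rho(\tilde f,f)\le2\Lambda_n\|f\|^{1-\alpha}\,\epsilon .$$

For fixed $n$, this estimator inherits the rate of $\hat\kappa$, with one constant for all normalized kernels.

The recursion of KS has no such uniform guarantee, however its cut-off $\varepsilon$ is tuned to the sample size. Take $d=1$, $\varepsilon$ small, and $f=(x,0,1,0,x)$ with $x^\alpha=\varepsilon/2$. The four outermost values of $\kappa_f$ are $x^\alpha$, $0$, $x+x^p$, $0$. Given these exact data, the recursion sets the first entry to zero and the second to $\pm(x+x^p)^{1/\alpha}$. Equation (10) of KS then returns 0 for the central entry, an error of 1. This is compatible with their consistency theorem, in which $f$ is fixed.

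The ill-conditioning is visible on small grids. As a numerical illustration, not used in the proofs, for $\alpha=1.5$ the values $w_0,\dots,w_7$ are approximately

$$1.825,\quad1.351,\quad0.500,\quad0.0626,\quad9.8\cdot10^{-4},\quad2.4\cdot10^{-7},\quad1.4\cdot10^{-14},\quad5\cdot10^{-29}.$$

With only $n=15$ cells, Lemma 4 thus produces two kernels at distance 1 whose covariation functions differ by less than $10^{-28}$.

This loss comes from the choice of dependence measure. The α-spectral covariance of Damarackas and Paulauskas (2017) equals $f^{\langle\alpha/2\rangle}*f^{\langle\alpha/2\rangle}$ for a symmetric kernel. Since $x\mapsto x^{\langle2/\alpha\rangle}$ is Lipschitz on $[-1,1]$, Gelfond's inequality shows that it determines a normalized kernel in $\mathcal S_n$ with condition number at most $e^{Cn}$. Accordingly, our lower bounds concern what can be deduced from $\hat\kappa$ and a bound on its error. They are not minimax bounds for procedures that use the whole observed field.

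Several questions remain open. We do not know the correct polynomial factor in Theorem 1, whether Theorem 2 holds for $d\ge2$, or the critical value of $\gamma$ in Theorem 3(b). It would also be useful to have an efficient algorithm with the same guarantee as $\tilde f$.

## References

Bombieri, E., Gubler, W., 2006. Heights in Diophantine Geometry. Cambridge University Press, Cambridge.

Damarackas, J., Paulauskas, V., 2017. Spectral covariance and limit theorems for random fields with infinite variance. J. Multivariate Anal. 153, 156–175.

James, G., Starosvetsky, Y., 2013. Breather solutions of the discrete p-Schrödinger equation. arXiv:1307.8324.

Kampf, J., Shevchenko, G., Spodarev, E., 2018. Nonparametric estimation of the kernel function of symmetric stable moving average random functions. arXiv:1706.06289.

Karcher, W., Spodarev, E. Kernel function estimation for stable moving average random fields. Preprint, Ulm University.

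Purbhoo, K., 2008. A Nullstellensatz for amoebas. Duke Math. J. 141, 407–445.

Samorodnitsky, G., Taqqu, M.S., 1994. Stable Non-Gaussian Random Processes. Chapman & Hall, Boca Raton.

Zames, G., 1966. On the input-output stability of time-varying nonlinear feedback systems, Part I. IEEE Trans. Automat. Control 11, 228–238.
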